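# A DIRECT PROOF THAT SUPERADDITIVE FUNCTIONALS YIELD CONTRASTS FOR BLIND SEPARATION AND DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Pham's theorem that a superadditive functional of class II yields a contrast for blind source separation, discriminating under positivity and strictness conditions. When both the sources and the outputs are normalized by the functional, the criterion reduces to the logarithm of a single determinant. The only inequality then needed, apart from the hypothesis, is $\log x\le x-1$. The argument applies to marginal and joint distributions and, with Parseval's identity, to convolutive mixtures of linear processes through well behaved filters. In the last case the original conditions are shown to ensure separation but not always deconvolution, and a condition ensuring both is supplied.

## 1. INTRODUCTION

In blind source separation one observes $\mathbf X(\cdot)=\mathbf{AS}(\cdot)$, where the $K$ components of $\mathbf S(\cdot)$ are independent stationary processes and $\mathbf A$ is an unknown invertible matrix or filter. One looks for $\mathbf B$ such that $\mathbf Y(\cdot)=\mathbf{BX}(\cdot)$ restores these components, up to their order and a scaling or filtering of each. In the terminology of Comon [1], a criterion is a *contrast* if every such $\mathbf B$ minimizes it, and is *discriminating* if no other $\mathbf B$ does.

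Pham [2] obtained contrasts from the superadditive functionals of Huber [3]. His main theorem is Proposition 2.1 of [2], which Propositions 2.3 and 3.1 there extend to joint distributions and to convolutive mixtures. That paper prints no proofs. The simplest earlier argument known to us bounds each output by superadditivity and then invokes Hadamard's determinant inequality. Rioul and Zamir [4, Section V] recall this route in the case of the entropy, attribute it to Pham, and give an alternative based on the matrix entropy power inequality and the Darmois–Skitovich theorem. Related developments are in [5, 6]. When carried over to convolutive mixtures, the Hadamard route needs that inequality at each frequency, then Jensen's inequality, then Parseval's identity.

Hadamard's inequality is, however, a special case of the theorem to be proved (example 1 below). The present proof uses neither it nor Jensen's inequality. Each output is divided by its own value of the functional. Superadditivity then bounds a *trace*, while the criterion becomes minus the logarithm of a *determinant*, and $\log x\le x-1$ compares the two. The comparison is linear in the trace, so it can be integrated over frequency as it stands.

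The ingredients are classical. Comparing determinant and trace through the eigenvalues underlies a textbook proof of Hadamard's inequality [7, Section 7.8]. Normalizing before applying $\log x\le x-1$ is Pólya's device for the inequality of the means [8, Chapter 2]. Sources are normalized to a common entropy in [4]. What this note adds is that one normalization, by the functional itself, makes these intermediate theorems unnecessary. For instantaneous mixtures the gain is modest: the complete proof is about as long as the usual reduction to Hadamard's inequality. For convolutive mixtures the Jensen step disappears as well, and the case of equality reveals a correction needed in Proposition 3.1 of [2].

## 2. CONTRASTS FOR INSTANTANEOUS MIXTURES

In this section $\mathbf A$ and $\mathbf B$ are invertible $K\times K$ matrices (a singular $\mathbf B$ is given the criterion value $+\infty$). We say that $\mathbf B$ *separates* if $\mathbf M=\mathbf{BA}$ has exactly one nonzero entry in each row. Being invertible, $\mathbf M$ is then a permutation matrix times a diagonal matrix.

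### 2.1. Contrasts based on the marginal distribution

The time index is omitted here. Let $Q(Y)\in[0,\infty)$ be a functional of the distribution of $Y$, defined on the linear combinations of the sources. It is of *class II* if $Q(aY+b)=|a|Q(Y)$ for all constants $a,b$. It is *superadditive* if

$$Q^2(U+V)\ge Q^2(U)+Q^2(V) \tag{1}$$

whenever $U$ and $V$ are independent. We call an independent pair $(U,V)$ *strict* if (1) is strict for $aU$ and $bV$, for all real $a,b\ne0$.

Two observations will be used. First, repeated use of (1) gives, for independent $U_1,\dots,U_n$,

$$Q^2\Big(\sum_i U_i\Big)\ \ge\ Q^2(U_1+U_2)+\sum_{i\ge3}Q^2(U_i)\ \ge\ \sum_iQ^2(U_i). \tag{2}$$

Since the terms can be numbered at will, the two extreme members differ as soon as some two terms form a strict pair.

Second, let $\mathbf G$ be an invertible real or complex $K\times K$ matrix. The eigenvalues $\mu_i>0$ of $\mathbf{GG}^*$ have product $|\det\mathbf G|^2$ and sum $\sum_{k,j}|G_{kj}|^2$. Summing $-\log\mu_i\ge1-\mu_i$ gives

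$$-2\log|\det\mathbf G|\ \ge\ \sum_{k=1}^K\Big(1-\sum_{j=1}^K|G_{kj}|^2\Big). \tag{3}$$

Equality requires every $\mu_i$ to be 1, that is, $\mathbf G$ to be unitary.

**Proposition 2.1** ([2, Proposition 2.1]) *If $Q$ is superadditive and of class II, then*

$$C(\mathbf B)=\sum_{k=1}^K\log Q(Y_k)-\log|\det\mathbf B|$$

*is a contrast. It is discriminating if $Q(S_j)>0$ for all $j$ and every pair of distinct sources is strict.*

**Proof.** If some $Q(S_j)$ vanishes, then $C=-\infty$ at every separating matrix and there is nothing more to prove. Otherwise (2) gives

$$Q^2(Y_k)\ \ge\ \sum_j M_{kj}^2\,Q^2(S_j)\ >\ 0. \tag{4}$$

Put

$$G_{kj}=M_{kj}\frac{Q(S_j)}{Q(Y_k)},\qquad C_0=\sum_j\log Q(S_j)+\log|\det\mathbf A|.$$

By (3) and then (4),

$$2[C(\mathbf B)-C_0]=-2\log|\det\mathbf G|\ \ge\ \sum_k\Big(1-\sum_jG_{kj}^2\Big)\ \ge\ 0, \tag{5}$$

each term of the sum being nonnegative.

If $\mathbf B$ separates, then $\mathbf G$ is a signed permutation matrix, so $C(\mathbf B)=C_0$. If it does not, some row $k$ of $\mathbf M$ has two nonzero entries. Under the strictness assumption, the first inequality in (4) is then strict for this $k$. The $k$-th term in (5) is thus positive, and $C(\mathbf B)>C_0$. ∎

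**Examples**

- 1: Take for $Q$ the standard deviation, with sources of unit variance and $\mathbf A=\mathbf I$. Then $Q(Y_k)$ is the Euclidean norm of the $k$-th row of $\mathbf B$, and $C(\mathbf B)\ge C(\mathbf I)=0$ is Hadamard's inequality.

- 2: As in [2], take $Q(Y)=[\mathrm E(Y-\mathrm EY)^4]^{1/4}$ on the variables with finite fourth moment and nonpositive fourth cumulant. This class is closed under scaling and independent sums, and its members satisfy $Q^2(Y)\le\sqrt3\,\mathrm{var}(Y)$. Hence, for independent $U,V$ in the class,
$$Q^4(U+V)=Q^4(U)+Q^4(V)+6\,\mathrm{var}(U)\,\mathrm{var}(V)\ge[Q^2(U)+Q^2(V)]^2.$$
Thus $Q$ is superadditive, and a pair of nonconstant variables is strict when at least one has a negative fourth cumulant. This example will serve again in section 3.

### 2.2. Contrasts based on the joint distribution

Write $Y_k(1:m)=[Y_k(1)\ \cdots\ Y_k(m)]^{\mathrm T}$. The definitions above apply to functionals of $m$-dimensional distributions, the multipliers remaining scalar and the translations being vectors.

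**Proposition 2.2** ([2, Proposition 2.3]) *If $Q$ is a superadditive class II functional of $m$-dimensional distributions, then*

$$\sum_{k=1}^K\log Q[Y_k(1:m)]-\log|\det\mathbf B|$$

*is a contrast. It is discriminating if $Q[S_j(1:m)]>0$ for all $j$ and the pairs $(S_j(1:m),S_k(1:m))$, $j\ne k$, are strict.*

**Proof.** We have $Y_k(1:m)=\sum_jM_{kj}S_j(1:m)$, with independent terms. The preceding proof never used that the variables are scalar, so it applies with $S_j(1:m)$ and $Y_k(1:m)$ in place of $S_j$ and $Y_k$. ∎

For the same reason $Q$ may be a functional of the law of the whole process, which covers the filter bank contrasts of [2].

## 3. CONTRASTS FOR CONVOLUTIVE MIXTURES

Now let $\mathbf X=\mathbf A\star\mathbf S$ and $\mathbf Y=\mathbf B\star\mathbf X$, where $\star$ is convolution. The sources are linear processes $S_j=a_j\star e_j$. The variables $e_j(t)$ are all independent, with a law depending only on $j$, and we write $Q(e_j)$ for $Q[e_j(t)]$. Put $\mathbf H=\mathbf A\star\mathrm{diag}(a_1,\dots,a_K)$ and $\mathbf M=\mathbf B\star\mathbf H$. For a filter $\mathbf F$, put

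$$\hat{\mathbf F}(\lambda)=\sum_l\mathbf F(l)e^{il\lambda},\qquad L(\mathbf F)=\int_0^{2\pi}\log|\det\hat{\mathbf F}(\lambda)|\,\frac{d\lambda}{2\pi}.$$

We say that $\mathbf B$ *deconvolves* if $Y_k(t)=c_k\,e_{\sigma(k)}(t-l_k)$ for some permutation $\sigma$, nonzero constants $c_k$ and integers $l_k$.

The filters in [2] are taken to be invertible and well behaved, without further specification. We use only the following.

- $L(\mathbf H)$ and $L(\mathbf B)$ are finite. (A filter with $L(\mathbf B)=-\infty$ is given the criterion value $+\infty$.)
- $\mathbf M$ is square summable, $\hat{\mathbf M}=\hat{\mathbf B}\hat{\mathbf H}$ almost everywhere, and $Y_k(t)=\sum_{j,l}M_{kj}(l)e_j(t-l)$, with convergence in probability.
- At least one of the filters $\mathbf B$ under consideration deconvolves.

The functional $Q$ is understood to be defined on the linear combinations of the $e_j(t)$, including these series and their remainders.

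No continuity of $Q$ is required, because (2) extends by itself to a convergent series of independent terms. Indeed, the remainder $R_n$ is independent of the first $n$ terms. Apply (2) to $U_1,\dots,U_n,R_n$, discard $Q^2(R_n)\ge0$, and let $n\to\infty$. The resulting sums are finite, so a strict pair of terms still makes the inequality strict.

**Proposition 3.1** *Let $Q$ be superadditive and of class II. Under the above assumptions on the sources and filters, put*

$$C(\mathbf B)=\sum_{k=1}^K\log Q[Y_k(1)]-L(\mathbf B).$$

*(a) Every deconvolving filter minimizes $C$.*

*(b) Suppose that $Q(e_j)>0$ for all $j$ and that the pairs $(e_j(0),e_k(0))$, $j\neq k$, are strict. Then every minimizer separates the sources. More precisely, $Y_k=g_k\star e_{\sigma(k)}$, where $\sigma$ is a permutation and $|\hat g_k|$ is almost everywhere a positive constant.*

*(c) If moreover the pair $(e_j(0),e_j(1))$ is strict for $j=\sigma(k)$, then $g_k$ has a single nonzero coefficient. In particular, if this pair is strict for every $j$, the minimizers are exactly the deconvolving filters.*

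**Proof.** If some $Q(e_j)$ vanishes, then $C=-\infty$ at every deconvolving filter and (a) holds. Otherwise (2) gives

$$Q^2[Y_k(1)]\ \ge\ \sum_{j,l}M_{kj}(l)^2\,Q^2(e_j)\ >\ 0. \tag{6}$$

Put $G_{kj}(l)=M_{kj}(l)Q(e_j)/Q[Y_k(1)]$ and $C_0=\sum_j\log Q(e_j)+L(\mathbf H)$. The matrix $\hat{\mathbf G}(\lambda)$ is invertible almost everywhere. Applying (3) to it and integrating by Parseval's identity, we get

$$2[C(\mathbf B)-C_0]=-2L(\mathbf G)\ \ge\ \sum_k\Big(1-\sum_{j,l}G_{kj}(l)^2\Big)\ \ge\ 0, \tag{7}$$

each term of the sum being nonnegative by (6). If $\mathbf B$ deconvolves, then $|\det\hat{\mathbf G}|=1$ and $C(\mathbf B)=C_0$. This proves (a).

At any minimizer, both inequalities in (7) are therefore equalities. The second forces equality in (6) for every $k$, so no $Y_k(1)$ involves both members of a strict pair. Strictness depends only on the two laws. Under the assumptions of (b), $Y_k(1)$ thus involves only one process $e_{\sigma(k)}$, and under that of (c) it involves only one value of this process. The map $\sigma$ is a permutation because $\hat{\mathbf G}$ is invertible almost everywhere. Finally, equality in the first inequality makes $\hat{\mathbf G}$ unitary almost everywhere. Hence $|\hat G_{k\sigma(k)}|=1$, and the transfer function of $g_k=M_{k\sigma(k)}$ has constant modulus. ∎

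Part (a) is the contrast assertion of [2, Proposition 3.1], and part (b) gives discrimination in the sense of separation under the conditions stated there. That proposition also asserts recovery up to permutation, scale and time shift under those conditions alone. This stronger assertion is false, so the extra condition in (c) cannot simply be dropped.

**Example**

- 3: Take $K=2$, $\mathbf H$ the identity filter, and $Q$ as in example 2. Let $e_1(t)$ be standard Gaussian and let $e_2(t)=\pm1$ with equal probabilities. The fourth cumulant of $e_2(t)$ is $-2$, so the conditions of (b) hold. Choose
$$\hat{\mathbf B}(\lambda)=\mathrm{diag}\Big(\frac{2e^{i\lambda}-1}{2-e^{i\lambda}},\ 1\Big).$$
The first entry has modulus 1, so $L(\mathbf B)=0$ and $Y_1(\cdot)$ is again standard Gaussian white noise. Hence $C$ has the same value at $\mathbf B$ as at the identity filter, and $\mathbf B$ is a minimizer. Yet
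$$Y_1(t)=-\tfrac12e_1(t)+\tfrac32\sum_{l\ge1}2^{-l}e_1(t-l)$$
is not a scaled shift of $e_1$. This is the familiar all-pass ambiguity of a Gaussian signal.
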